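# On solvability and total Lagrange duality for convex optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total duality means that a convex optimization problem and its Lagrange dual have optimal solutions and equal optimal values. We consider problems with convex and closed data, whose variable ranges over a bounded closed convex subset of an arbitrary Banach space and whose constraint space is metrizable. We prove that if the dual is solvable for every linear perturbation of the objective for which the primal is solvable, then no such perturbation, solvable or not, has a duality gap. For these problems the equality of the optimal values can thus be deleted from the definition of stable total duality. No interior point, weak compactness or closedness-type condition is assumed, and the solvable perturbations may form a meagre set. The result has a local form, in which boundedness is replaced by dual feasibility on an open set of perturbations. It also covers inequality systems that depend upper semicontinuously on a σ-compact index set. Examples show that completeness, the restriction on the constraint space and the feasibility hypothesis cannot be omitted.

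**Keywords.** Lagrange dual problem, total duality, duality gap, basic constraint qualification, nonreflexive Banach space, minimax theorem

## 1 Introduction

Let $X$ be a real Banach space and $U\subseteq X$ a closed convex set. Let $Y$ be a separated locally convex space ordered by a closed convex cone $C$. Given a proper convex lower semicontinuous function $f$ on $X$ and a proper $C$-convex $C$-epi-closed function $g:X\to Y^\bullet$, consider for $p\in X^*$ the problem

$$(P_p)\qquad \inf_{x\in U,\ g(x)\in -C}\ [f(x)-\langle p,x\rangle],$$

assumed feasible, and its Lagrange dual

$$(D_p)\qquad \sup_{\lambda\in C^*}\ \inf_{x\in U}\ [f(x)+(\lambda g)(x)-\langle p,x\rangle].$$

Boţ, Grad and Wanka [4] speak of *total duality* when both problems have optimal solutions and the two values agree. Total duality is *stable* if it holds for every $p$ for which $(P_p)$ has a solution. They proved that stable total duality is equivalent to a generalized basic constraint qualification (GBCQ). Characterizations of this kind were also obtained for other duals and under weaker assumptions on the data [3, 5, 10, 13].

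In these characterizations, and in those of zero duality gap in [2], the equality of the values is encoded in the regularity condition, as a subdifferential formula or as a weak* closedness property. The classical sufficient conditions derive it from an interior point or from weak compactness [16]. For instance, there is no gap if $U$ is bounded and $X$ is reflexive. In every nonreflexive space, however, there is a problem with bounded $U$ such that both it and its dual are solvable and the values differ (Remark 1). The related gaps between a problem and its biconjugate relaxations were recently closed in [9] by Slater-type conditions.

We show that the existence of solutions, once it is required along the perturbations, is enough.

> *Let $Y$ be metrizable and $U$ bounded. If $(D_p)$ is solvable whenever $(P_p)$ is, then the optimal values of $(P_p)$ and $(D_p)$ coincide for every $p\in X^*$.*

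The solvability hypothesis is clearly necessary for stable total duality, so it characterizes it for these problems (Corollary 1). More precisely, a solvable problem with a gap is always a limit of solvable problems whose duals have no solution. Theorem 3 gives this local form, with boundedness replaced by dual feasibility for all nearby $p$. We know of no earlier result of this type.

The difficulty is that very few of the problems $(P_p)$ need be solvable. If all the duals were solvable, one could use Baire's theorem in $X^*$, as in the classical proof of the closed range theorem. The same would work in spaces with the Radon–Nikodým property, where linear functionals generically attain their suprema on bounded closed convex sets [7]. In general the solvable perturbations may be a countable union of finite dimensional subspaces, and the dual may be unsolvable for generic $p$ (Example 1). We therefore work on the graph of the solution mapping. The main step, Theorem 1, shows that a gap causes a failure of weak* semicontinuity inside every small piece of this graph around the given solution. Its only non-elementary tool, besides weak* compactness of balls, is the Brøndsted–Rockafellar theorem [8].

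Attainment also replaces compactness in James's theorem [12] and in Simons's related minimax results [15]. There attainment is assumed for all functionals, and weak compactness follows from it. Our hypothesis does not imply weak compactness of the feasible set.

Section 2 fixes the notation and collects three lemmas. Section 3 contains the core argument, for an abstract pair of value functions. In Section 4 we apply it to Lagrange duality and then to Fenchel duality, minimax problems and sequences of relaxations. Section 5 examines the hypotheses, and Section 6 concludes.

## 2 Preliminaries

The space $X$ is a real Banach space, except in Example 5. Topological notions in $X$, $X^*$ and their products refer to the norms unless the weak* topology is named. The closed ball in $X^*$ with centre $p$ and radius $r$ is $B(p,r)$. We write $\Gamma(X)$ for the set of proper convex lower semicontinuous functions on $X$ and $\delta_S$ for the indicator function of a set $S$. Conjugates, subdifferentials, domains and epigraphs are denoted as in [16].

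As in [4], $Y^\bullet=Y\cup\{\infty\}$ and $C^*$ is the dual cone of $C$. The function $g$ is *$C$-convex and $C$-epi-closed* when
$$\operatorname{epi}_C g=\{(x,y)\in X\times Y: y\in g(x)+C\}$$
is convex and closed. For $\lambda\in C^*$, the function $(\lambda g)$ equals $\langle\lambda,g(x)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere.

Let $\mathcal A=\{x\in U:g(x)\in -C\}$ and assume that $\mathcal A\cap\operatorname{dom}f\ne\emptyset$. Put
$$F=f+\delta_{\mathcal A},\qquad L_\lambda=f+(\lambda g)+\delta_U,\qquad h=\inf_{\lambda\in C^*}L_\lambda^*,\qquad K=\bigcup_{\lambda\in C^*}\operatorname{epi}L_\lambda^* .$$
The optimal values are $v(P_p)=-F^*(p)$ and $v(D_p)=-h(p)$. We call a problem *solvable* when its value is finite and attained. Thus $x$ solves $(P_p)$ if and only if $p\in\partial F(x)$, and $(D_p)$ is solvable if and only if $(p,h(p))\in K$.

For $x\in\mathcal A\cap\operatorname{dom}f$ let
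$$M(x)=\bigcup_{\lambda\in C^*,\ (\lambda g)(x)=0}\partial L_\lambda(x).$$
One always has $M(x)\subseteq\partial F(x)$. The condition $(GBCQ(f,\mathcal A))$ at $x$ requires equality. By [4, Theorem 3], it holds at all such $x$ exactly when stable total duality holds.

**Lemma 1.** *The function $h$ is convex, $F\in\Gamma(X)$, and*
$$F(x)=\sup_{p\in X^*}\,[\langle p,x\rangle-h(p)]\qquad\forall x\in X.\tag{1}$$

*Proof.* The function $\Phi(x,y)=f(x)+\delta_U(x)+\delta_{\operatorname{epi}_Cg}(x,y)$ is proper, convex and lower semicontinuous, and $\Phi(\cdot,0)=F$. Its conjugate $\Phi^*(p,-\lambda)$ equals $L_\lambda^*(p)$ for $\lambda\in C^*$ and $+\infty$ otherwise. So $h$ is a marginal function of $\Phi^*$, hence convex. Formula (1) is the equality $\Phi=\Phi^{**}$ at $(x,0)$. ∎

Stable strong duality is equivalent to the weak* closedness of $K$ [4, Theorem 1]. We need only the much weaker property

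$$(\Sigma)\qquad K\text{ is a countable union of weak* closed sets.}$$

It holds automatically in the usual settings.

**Lemma 2.** *Property $(\Sigma)$ holds for every $f$ in each of the following cases.*

*(a) $Y$ is metrizable.*

*(b) $Y=\mathbb R^T$ and $C=\mathbb R^T_+$, where $T$ is a σ-compact topological space, and $g=(g_t)_{t\in T}$ on $U$. Here the functions $g_t:U\to\mathbb R$ are convex and lower semicontinuous, and $t\mapsto g_t(x)$ is upper semicontinuous for each $x\in U$.*

*Proof.* Recall that the projection of a closed set along a compact factor is closed.

(a) The polars $V_n^\circ$ of a countable base of neighbourhoods of $0$ are weak* compact and cover $Y^*$. The triples $(p,r,\lambda)\in X^*\times\mathbb R\times(C^*\cap V_n^\circ)$ with
$$\langle p,x\rangle-r\le f(x)+\langle\lambda,g(x)\rangle\qquad\forall x\in U\cap\operatorname{dom}f\cap\operatorname{dom}g$$
form a weak* closed set. The set $K$ is the union of the projections of these sets.

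(b) The multipliers have finite support. Write $T$ as an increasing union of compact sets $T_n$. Argue as in (a) with the compact factor $T_n^n\times[0,n]^n$ and the inequalities $\langle p,x\rangle-r\le f(x)+\sum_{i=1}^n\mu_ig_{t_i}(x)$. Their right-hand sides are upper semicontinuous in $(t_i,\mu_i)_{i\le n}$. ∎

The Brøndsted–Rockafellar theorem [8] states the following. Let $\theta\in\Gamma(X)$, let $\eta,\rho>0$, and suppose that $\theta(y)+\theta^*(p)\le\langle p,y\rangle+\eta$. Then there are $y'\in X$ and $p'\in\partial\theta(y')$ with $\|p'-p\|\le\rho$ and $\|y'-y\|\le\eta/\rho$. In particular, the range of $\partial\theta$ is dense in $\operatorname{dom}\theta^*$. We use the theorem in a local form.

**Lemma 3.** *Let $\psi$ be a proper convex weak\* lower semicontinuous function on $X^*$. Let $p\in\operatorname{dom}\psi$, $y\in X$ and $r,\eta>0$ satisfy*
$$\psi(q)\ge\psi(p)+\langle q-p,y\rangle-\eta\qquad\forall q\in B(p,r).$$
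*Then there are $p'\in B(p,r/2)$ and $y'\in X\cap\partial\psi(p')$ with $\|y'-y\|\le2\eta/r$.*

*Proof.* The function $\psi+\delta_{B(p,r)}$ equals $\theta^*$ for some $\theta\in\Gamma(X)$, and the hypothesis says that $\theta(y)+\theta^*(p)\le\langle p,y\rangle+\eta$. Apply the theorem with $\rho=r/2$. The point $p'$ obtained is interior to $B(p,r)$. It is therefore a local, hence global, minimizer of the convex function $\psi-\langle\cdot,y'\rangle$. ∎

## 3 The duality gap along solvable problems

In this section $F\in\Gamma(X)$ and the convex function $h:X^*\to\mathbb R\cup\{+\infty\}$ are arbitrary, subject only to (1). This relation gives $F^*\le h$. It also shows that

$$\text{every weak* continuous affine minorant of }h\text{ is a minorant of }F^*.\tag{2}$$

Indeed, $\langle\cdot,y\rangle-c\le h$ implies $F(y)\le c$.

Let $W$ be the set of points near which $h$ is bounded above. It is open, and it equals $\operatorname{int}\operatorname{dom}h$ if it is non-empty. Both $h$ and $F^*$ are finite and locally Lipschitz on $W$. Put
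$$G=\{(x,p)\in X\times W:p\in\partial F(x)\},\qquad G_+=\{(x,p)\in G:h(p)>F^*(p)\}.$$
These are open subsets of the graph of $\partial F$, which is closed in $X\times X^*$. Hence they are Baire spaces.

**Theorem 1.** *Let $(x_0,p_0)\in G_+$ and $\varepsilon>0$. There are a net $(x_\alpha,p_\alpha)$ in $G$, a point $\bar p\in X^*$ and a number $\bar r\in\mathbb R$ such that*
$$\|x_\alpha-x_0\|<\varepsilon,\qquad\|p_\alpha-p_0\|<\varepsilon,\qquad p_\alpha\xrightarrow{w^*}\bar p,\qquad h(p_\alpha)\to\bar r<h(\bar p).$$
*If $X$ is separable, the net can be taken to be a sequence.*

*Proof.* Choose $L>0$ and $0<R<\varepsilon/4$ such that on $B=B(p_0,4R)$ the function $h$ is $L$-Lipschitz and $h>F^*$. Fix $t>0$ with $84tL<\varepsilon$. Define
$$\pi(q)=36tL\max\{\|q-p_0\|-R,\,0\},\qquad H=F^*+th+\pi+\delta_B ,$$
and let $\Psi$ be the weak* lower semicontinuous hull of the convex function $H$. The small weight $t$ keeps the subgradients of $H$ close to those of $F^*$, while $H$ still detects the gap.

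*Step 1: an affine minorant that touches $\Psi$.* Let
$$\ell_0(q)=F^*(p_0)+th(p_0)+\langle q-p_0,x_0\rangle .$$
Since $x_0\in\partial F^*(p_0)$,
$$F^*+th\ge\ell_0-4tLR\quad\text{on }B.\tag{3}$$
Hence $\Psi\ge\ell_0-4tLR$ on $X^*$, while $\Psi(p_0)\le H(p_0)=\ell_0(p_0)$. Apply Lemma 3 with $r=R$ and $\eta=4tLR$. We obtain $p_1\in B(p_0,R/2)$ and $y\in X$ with $\|y-x_0\|\le8tL$ such that
$$\ell(q):=\Psi(p_1)+\langle q-p_1,y\rangle\le\Psi(q)\le H(q)\qquad\forall q\in X^*.$$
As $\ell(p_0)\le\ell_0(p_0)$, we also have
$$\ell\le\ell_0+32tLR\quad\text{on }B.\tag{4}$$

*Step 2: the number $\gamma=H(p_1)-\Psi(p_1)$ is positive.* Suppose that $\gamma=0$. Near $p_1$ we have $H=F^*+th$. So the convex function $F^*+th-\ell$ has a local, hence global, minimum equal to $0$ at $p_1$. Consequently
$$\ell\le F^*+th\le(1+t)h\quad\text{on }X^*,$$
and (2) yields $\ell\le(1+t)F^*$. At $p_1$ this reads $F^*(p_1)+th(p_1)\le(1+t)F^*(p_1)$. This contradicts $h>F^*$ on $B$.

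*Step 3: a net along which $h$ drops.* By the definition of $\Psi$ there is a net $(q_\alpha)$ in $B$ with $q_\alpha\to p_1$ weak* and $H(q_\alpha)\to\Psi(p_1)$. Then
$$0\le\varepsilon_\alpha:=H(q_\alpha)-\ell(q_\alpha)\to0 .$$
The function $F^*+\pi$ is weak* lower semicontinuous, so
$$\limsup_\alpha h(q_\alpha)\le\frac{\Psi(p_1)-F^*(p_1)-\pi(p_1)}{t}=h(p_1)-\frac\gamma t.\tag{5}$$
Fix $r\in(0,R]$ with $Lr<\gamma/t$. Passing to a tail of the net, assume that $\varepsilon_\alpha\le tLr$ for all $\alpha$. By (3) and (4),
$$\pi(q_\alpha)=\varepsilon_\alpha+\ell(q_\alpha)-(F^*+th)(q_\alpha)\le37tLR .$$
Therefore $\|q_\alpha-p_0\|\le3R$, and $B(q_\alpha,r)\subseteq B$.

*Step 4: moving the net onto the graph.* The function $th+\pi$ is $37tL$-Lipschitz on $B$. For $q\in B(q_\alpha,r)$ we get
$$\begin{aligned}F^*(q)&=H(q)-(th+\pi)(q)\\&\ge\ell(q)-(th+\pi)(q_\alpha)-37tLr\\&=F^*(q_\alpha)+\langle q-q_\alpha,y\rangle-\varepsilon_\alpha-37tLr .\end{aligned}$$
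Apply Lemma 3 to $F^*$ with $\eta=38tLr$. It provides $p_\alpha\in B(q_\alpha,r/2)$ and $x_\alpha\in X$ with $p_\alpha\in\partial F(x_\alpha)$ and $\|x_\alpha-y\|\le76tL$. Thus $\|x_\alpha-x_0\|\le84tL<\varepsilon$ and $\|p_\alpha-p_0\|<4R<\varepsilon$. In particular $(x_\alpha,p_\alpha)\in G$.

Pass to a subnet along which $p_\alpha\to\bar p\in B$ weak* and $h(p_\alpha)\to\bar r\in\mathbb R$. Then $\|\bar p-p_1\|\le r/2$. By (5) and the Lipschitz property of $h$,
$$\bar r\le h(p_1)-\frac\gamma t+\frac{Lr}2\le h(\bar p)-\frac\gamma t+Lr<h(\bar p).$$

If $X$ is separable, $B$ is weak* metrizable, and sequences can be used throughout. ∎

Theorem 1 involves no countability assumption. Combined with Baire's theorem it gives the principle on which Section 4 rests.

**Theorem 2.** *Let $S\subseteq\operatorname{epi}h$ be a countable union of weak\* closed sets.*

*(a) The set $\{(x,p)\in G_+:(p,h(p))\in S\}$ is meagre in $G$.*

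*(b) Let $V\subseteq W$ be open. If $(p,h(p))\in S$ for every $p\in V$ in the range of $\partial F$, then $h=F^*$ on $V$.*

*(c) If the projection of $S$ onto $X^*$ is $\operatorname{dom}h$, then $W=\operatorname{int}\operatorname{dom}h$.*

*Proof.* Intersecting with closed balls, write $S=\bigcup_nS_n$ with $S_n$ weak* compact.

(a) The set $E_n=\{(x,p)\in G_+:(p,h(p))\in S_n\}$ is closed in $G_+$, because $h$ is continuous on $W$. Suppose that it has an interior point. Theorem 1 then gives a net in $E_n$ with $(p_\alpha,h(p_\alpha))\to(\bar p,\bar r)$ weak* and $\bar r<h(\bar p)$. But $(\bar p,\bar r)\in S_n\subseteq\operatorname{epi}h$, a contradiction. So every $E_n$ is nowhere dense.

(b) By (a), the open subset $G_+\cap(X\times V)$ of the Baire space $G$ is meagre, hence empty. So $h=F^*$ at the points of $V$ in the range of $\partial F$. These points are dense in $V$, and both functions are continuous on $V$.

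(c) The projections of the sets $S_n$ are closed and cover $\operatorname{dom}h$, and $h$ is bounded above on each of them. If $\operatorname{int}\operatorname{dom}h\neq\emptyset$, one of them has an interior point by Baire's theorem. Then $W\ne\emptyset$, and the assertion follows. ∎

**Remark 1.** If $X$ is reflexive, $h$ has a subgradient in $X$ at each point of $W$, so $h=F^*$ on $W$ by (2).

Suppose now that $X$ is not reflexive, and let $p_0\in X^*\setminus\{0\}$. By Šmulian's theorem the hyperplane $\{p_0=1\}$ contains a decreasing sequence of non-empty bounded closed convex sets $Q_n$ with empty intersection. The closed convex sets $A_n=[0,1]Q_n$ intersect in $\{0\}$. Take
$$f=0,\qquad U=A_1,\qquad Y=\mathbb R,\qquad C=\mathbb R_+,\qquad g=\sum_n2^{-n}\operatorname{dist}(\cdot,A_n).$$
For $z_n\in Q_n$ we have $g(z_n)\to0$, so $L_\lambda^*(p_0)=1$ for all $\lambda\ge0$. Thus $(P_{p_0})$ and $(D_{p_0})$ are both solvable, with values $0$ and $-1$.

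## 4 New characterizations for total Lagrange duality

We return to the problems $(P_p)$ and $(D_p)$. The next statement is the main result.

**Theorem 3.** *Assume $(\Sigma)$, for instance that $Y$ is metrizable. Let $W$ be the interior of $\{p\in X^*:v(D_p)>-\infty\}$. Let $G$ be the Baire space of all pairs $(x,p)\in X\times W$ such that $x$ solves $(P_p)$.*

*(a) The pairs $(x,p)\in G$ for which $(D_p)$ is solvable and $v(D_p)<v(P_p)$ form a meagre subset of $G$.*

*(b) If $(D_p)$ is solvable for all pairs $(x,p)$ in a neighbourhood of $(x_0,p_0)$ in $G$, then total duality holds for $(P_{p_0})$ and $(D_{p_0})$.*

*(c) Let $V\subseteq W$ be open. If $(D_p)$ is solvable for every $p\in V$ for which $(P_p)$ is solvable, then $v(P_p)=v(D_p)$ for every $p\in V$.*

*Proof.* By Lemma 1 we may apply Theorem 2 with $S=K$. Its part (c) shows that $W$ and $G$ are the sets so named in Section 3. Its parts (a) and (b) give the present (a) and (c).

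For (b), take the neighbourhood to be open. Its intersection with $G_+$ is open and, by (a), meagre. So this intersection is empty. ∎

Suppose that $U$ is bounded, or that $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Since $f$ has a continuous affine minorant, $(f+\delta_U)^*$ is then finite everywhere. Taking $\lambda=0$ shows that $v(D_p)$ is finite for every $p$. We obtain the following global characterization.

**Corollary 1.** *Assume $(\Sigma)$ and that $v(D_p)>-\infty$ for all $p\in X^*$. Both hold, for instance, when $Y$ is metrizable and $U$ is bounded. The following are equivalent.*

*(i) $(D_p)$ is solvable whenever $(P_p)$ is solvable.*

*(ii) Stable total duality holds.*

*(iii) $(GBCQ(f,\mathcal A))$ holds at every point of $\mathcal A\cap\operatorname{dom}f$.*

*Each of them implies that $v(P_p)=v(D_p)$ for all $p\in X^*$.*

*Proof.* By Theorem 3(c) with $V=X^*$, statement (i) implies (ii) and the last assertion. Clearly (ii) implies (i). The equivalence of (ii) and (iii) is [4, Theorem 3]. ∎

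**Remark 2.** In case (b) of Lemma 2, suppose that the functions $g_t$ are continuous and convex on $X$. Then $(GBCQ(0,\mathcal A))$ is the locally Farkas–Minkowski condition [4, Remark 9]. For bounded $U$, this condition therefore holds exactly when the dual with finitely supported multipliers is solvable for every linear objective that attains its minimum over $\mathcal A$.

Condition (i) is much weaker than solvability of all the duals.

**Example 1.** Let $X=c_0$, $f=0$, $U=\{x:\|x\|\le2\}$, $Y=\mathbb R$, $C=\mathbb R_+$ and $g(x)=\sum_j2^{-j}(|x_j|-1)^+$. Then $\mathcal A$ is the unit ball, and
$$L_\lambda^*(p)=\|p\|_1+\sum_j(|p_j|-\lambda2^{-j})^+ .$$
The problem $(P_p)$ is solvable exactly when $p$ has finite support. The dual is solvable exactly when $\sup_j2^j|p_j|<\infty$. So (i) holds, although both problems are unsolvable for all $p$ outside a meagre subset of $\ell_1$.

If convex perturbations are allowed, no feasibility or boundedness hypothesis is needed, and one obtains a statement at a single point.

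**Theorem 4.** *Assume (a) or (b) of Lemma 2, and let $\bar x\in\mathcal A\cap\operatorname{dom}f$. The following are equivalent.*

*(i) $(GBCQ(f,\mathcal A))$ holds at $\bar x$.*

*(ii) For every continuous convex $\varphi:X\to\mathbb R$ such that $\bar x$ minimizes $f+\varphi$ over $\mathcal A$, the Lagrange dual of this problem is solvable.*

*Proof.* For $\varphi$ as in (ii), we first note that
$$\text{total duality holds for }f+\varphi\iff0\in M(\bar x)+\partial\varphi(\bar x).\tag{6}$$
Indeed, $\inf_X(L_\lambda+\varphi)=f(\bar x)+\varphi(\bar x)$ holds exactly when $(\lambda g)(\bar x)=0$ and $\bar x$ minimizes $L_\lambda+\varphi$. The Moreau–Rockafellar sum rule applies because $\varphi$ is continuous.

The same rule gives $0\in\partial F(\bar x)+\partial\varphi(\bar x)$. So (i) implies (ii).

Assume (ii), and let $p\in\partial F(\bar x)$. For $\varepsilon\ge0$ put
$$\varphi_\varepsilon(x)=\|x-\bar x\|^2+\varepsilon\|x-\bar x\| ,$$
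so that $\partial\varphi_\varepsilon(\bar x)=B(0,\varepsilon)$.

Let $\varepsilon>0$. Whenever $\|q-p\|<\varepsilon$, the point $\bar x$ minimizes $f+\varphi_\varepsilon-q$ over $\mathcal A$, so the corresponding dual is solvable. Theorem 3(c), applied to the objective $f+\varphi_\varepsilon$, yields total duality for $f+\varphi_\varepsilon-p$. By (6) there are $\lambda\in C^*$ with $(\lambda g)(\bar x)=0$ and $q\in\partial L_\lambda(\bar x)$ with $\|q-p\|\le\varepsilon$. Hence, for all $x\in X$,
$$\begin{aligned}L_\lambda(x)+\varphi_0(x)-\langle p,x\rangle&\ge f(\bar x)-\langle p,\bar x\rangle+\|x-\bar x\|^2-\varepsilon\|x-\bar x\|\\&\ge f(\bar x)-\langle p,\bar x\rangle-\varepsilon^2/4 .\end{aligned}$$

Since $\varepsilon$ is arbitrary, the problem with objective $f+\varphi_0-p$ has no duality gap. Its dual is solvable by (ii). Now (6) gives $p\in M(\bar x)$. ∎

Theorem 2 applies equally to other duality schemes. We begin with Fenchel duality.

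**Corollary 2.** *Let $f_1,f_2\in\Gamma(X)$ satisfy $\operatorname{dom}f_1\cap\operatorname{dom}f_2\neq\emptyset$ and $\operatorname{dom}f_1^*+\operatorname{dom}f_2^*=X^*$. Then $\partial(f_1+f_2)=\partial f_1+\partial f_2$ if and only if the infimum defining $(f_1^*\,\square\,f_2^*)(p)$ is attained for every $p$ in the range of $\partial(f_1+f_2)$. In that case $(f_1+f_2)^*=f_1^*\,\square\,f_2^*$ on $X^*$.*

*Proof.* The functions $F=f_1+f_2$ and $h=f_1^*\,\square\,f_2^*$ satisfy (1). The set $S=\operatorname{epi}f_1^*+\operatorname{epi}f_2^*$ is a countable union of weak* compact sets, and $W=X^*$ by Theorem 2(c). So the attainment hypothesis gives $h=F^*$ by Theorem 2(b).

For $p=p_1+p_2\in\partial F(x)$, the Young–Fenchel inequality shows that $F^*(p)=f_1^*(p_1)+f_2^*(p_2)$ if and only if $p_i\in\partial f_i(x)$ for $i=1,2$. Together with $F^*\le h$, this proves both implications. ∎

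**Remark 3.** The condition (FRC) of [4, 6] asks that $f^*\,\square\,\delta_{\mathcal A}^*$ be weak* lower semicontinuous and exact at $0$. For bounded $\mathcal A$, Corollary 2 shows that the semicontinuity follows from exactness at all $p$ for which $(P_p)$ is solvable.

Next comes a minimax theorem in which neither set has to be compact.

**Corollary 3.** *Let $U\subseteq X$ be non-empty, bounded, closed and convex. Let $\Lambda$ be a non-empty σ-compact convex subset of a topological vector space. Let $\mathcal L:U\times\Lambda\to\mathbb R$ be convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $\lambda$, with $\sup_\lambda\mathcal L(x,\lambda)<+\infty$ for some $x\in U$. Put $\mathcal L_p(x,\lambda)=\mathcal L(x,\lambda)-\langle p,x\rangle$.*

*Suppose that, for each $p\in X^*$, the function $\inf_{x\in U}\mathcal L_p(x,\cdot)$ attains its supremum whenever $\sup_{\lambda\in\Lambda}\mathcal L_p(\cdot,\lambda)$ attains its infimum. Then*
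$$\inf_{x\in U}\sup_{\lambda\in\Lambda}\mathcal L_p(x,\lambda)=\sup_{\lambda\in\Lambda}\inf_{x\in U}\mathcal L_p(x,\lambda)\qquad\forall p\in X^*.$$

*Proof.* Let $\theta_\lambda\in\Gamma(X)$ be the extension of $\mathcal L(\cdot,\lambda)$ by $+\infty$. Put
$$F=\sup_\lambda\theta_\lambda,\qquad h=\inf_\lambda\theta_\lambda^*,\qquad S=\bigcup_\lambda\operatorname{epi}\theta_\lambda^*.$$
Then (1) holds, $h$ is convex by the concavity in $\lambda$, and $W=X^*$ since $U$ is bounded. As in Lemma 2, $S$ is a countable union of weak* closed sets. Apply Theorem 2(b). ∎

Finally, attainment can be weakened to convergence at any common rate. This applies to increasing convex relaxations, such as penalty or outer approximation schemes. The use of Baire's theorem for rates follows Shapiro [14].

**Theorem 5.** *Let $(F_n)$ be an increasing sequence in $\Gamma(X)$ with proper supremum $F$, and let $F_1^*$ be finite on $X^*$. Put $v_n(p)=\inf_X(F_n-p)$ and $v_\infty=\lim_nv_n$. Let $\eta_n>0$ with $\eta_n\to0$. Suppose that whenever $F-p$ attains its infimum there is a constant $c_p$ with*
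$$v_\infty(p)-v_n(p)\le c_p\eta_n\qquad\forall n .$$
*Then $v_\infty(p)=\inf_X(F-p)$ for every $p\in X^*$.*

*Proof.* The function $h=-v_\infty$ is the decreasing limit of the functions $F_n^*$. It is convex and satisfies (1). Since $F_1^*$ is continuous, $W=X^*$. The sets
$$S_m=\{(p,r):F_n^*(p)\le r+m\eta_n\ \ \forall n\},\qquad m\in\mathbb N,$$
are weak* closed and contained in $\operatorname{epi}h$. Their union contains $(p,h(p))$ for every $p$ in the range of $\partial F$. Apply Theorem 2(b). ∎

## 5 Necessity of the hypotheses

In all the examples $f=0$, and $Y=\mathbb R$, $C=\mathbb R_+$ unless stated otherwise. The first one shows that in Corollary 1 it is not enough for the dual to be solvable on a dense subset of $G$.

**Example 2.** Let $X=C[0,1]$, $U=\{x:0\le x\le1\}$ and $g(x)=\int_0^1x(t)\,dt$. Then $\mathcal A=\{0\}$, and every $(P_p)$ is solvable with value $0$. For a measure with Lebesgue decomposition $p=u\,dt+p_s$,
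$$L_\lambda^*(p)=\int_0^1(u-\lambda)^+\,dt+p_s^+([0,1]).$$
The gap equals $p_s^+([0,1])$. The dual is solvable exactly when $u$ is essentially bounded above, which is the case for a dense set of measures.

Boundedness of the feasible set cannot replace boundedness of $U$.

**Example 3.** Let $X=U=c_0$, with unit ball $B_X$. Let $\Pi_n$ be the projection onto the first $n$ coordinates, and put
$$z^n=(2,4,\dots,2^n,0,\dots),\qquad A_n=\{x:\Pi_nx\in\operatorname{conv}(\Pi_nB_X\cup\{z^n\})\}.$$
These closed convex sets decrease. If $x$ lies in all of them, the weight of $z^n$ in a representation of $\Pi_nx$ is at most $2^{-n}(\|x\|+1)$. It follows that $\bigcap_nA_n=B_X$.

Let $g=\sum_n4^{-n}\operatorname{dist}(\cdot,A_n)$. Then $\mathcal A=B_X$ and $g(z^n)\le2^{-n}$. If $(P_p)$ is solvable, then $p$ is supported in $\{1,\dots,m\}$ for some $m$. Put
$$s=\sup_{A_m}p=\max\{\|p\|_1,\langle p,z^m\rangle\}.$$
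Testing on $B_X$ and on the points $z^n$ gives $L_\lambda^*(p)\ge s$ for all $\lambda\ge0$. Equality holds for $\lambda=4^m\|p\|_1$, so $(D_p)$ is solvable. For the first coordinate functional the gap is $1$.

Nor can dual feasibility on an open set be replaced by continuity of the dual value on a closed domain.

**Example 4.** Let $X=c_0\times c_0\times\mathbb R$, $Y=\mathbb R^{\mathbb N}$, $C=\mathbb R_+^{\mathbb N}$ and
$$U=\{(x,y,s):x_j\le1,\ y_j\le0\ \forall j,\ s\le1\},\qquad g_j(x,y,s)=2^{-j}(x_j-1)+y_j+s .$$
Letting $j\to\infty$ shows that $\mathcal A=U\cap\{s\le0\}$. Both $F^*$ and $h$ have the closed cone $\ell_1^+\times\ell_1^+\times\mathbb R_+$ as their domain, and there $F^*(p,q,c)=\|p\|_1$.

On this cone $L_\lambda^*(p,q,c)$ is finite exactly when $\lambda_j\le\min\{2^jp_j,q_j\}$ for all $j$ and $\sum_j\lambda_j\le c$. Its value is then $\|p\|_1+c-\sum_j\lambda_j$. Hence
$$h(p,q,c)=\|p\|_1+\Big(c-\sum_j\min\{2^jp_j,q_j\}\Big)^+ ,$$
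which is continuous on the cone. The primal is solvable only if $p$ has finite support, and then the dual is solvable too. Nevertheless the gap at $(0,0,1)$ is $1$.

Corollary 1 fails in every normed space that is not complete.

**Example 5.** Let $\hat x\notin X$ be a unit vector in the completion of the normed space $X$. Let $U$ be the unit ball of $X$, and let $g(x)$ be the distance from $x$ to the segment $[0,\hat x]$. Then $\mathcal A=\{0\}$. Moreover $L_\lambda^*(p)\ge\langle p,\hat x\rangle^+$, with equality for $\lambda=\|p\|$. All the problems and all their duals are solvable, and the gap is $\langle p,\hat x\rangle^+$.

It remains to consider $(\Sigma)$. For inequality systems on separable spaces, with no topology on the index set, the admissible number of constraints can be determined exactly. Let $\mathfrak d$ be the least cardinality of a subset of $\mathbb N^{\mathbb N}$ that is cofinal for the pointwise order. One has $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ [1]. The tree in the following proof is of the kind introduced by Hurewicz [11].

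**Theorem 6.** *Let $X$ be separable, $U$ bounded, $Y=\mathbb R^T$ and $C=\mathbb R_+^T$. If $\operatorname{card}(T)<\mathfrak d$ and $(D_p)$ is solvable whenever $(P_p)$ is, then $v(P_p)=v(D_p)$ for all $p\in X^*$. For $X=\ell_1$ there is a system of $\mathfrak d$ continuous convex inequalities for which this implication fails.*

*Proof.* Since $U$ is bounded, $W=X^*$. As in Theorem 2(b), it suffices to show that $G_+=\emptyset$. Assume the contrary.

We choose closed balls $N_s\subseteq G_+$ of the complete metric space $G$, with positive radii, indexed by the finite sequences $s$ of positive integers. Start with any such ball $N_\emptyset$. Given $N_s$, Theorem 1 provides a sequence $(x_j,p_j)$ in its interior such that $(p_j,h(p_j))$ converges weak* to a point outside $\operatorname{epi}h$. Let $N_{(s,j)}\subseteq N_s$ be centred at $(x_j,p_j)$, with radius less than $2^{-|s|}/j$, and so small that $h(p)$ varies by less than $1/j$ on it. Here $|s|$ is the length of $s$. For $a\in\mathbb N^{\mathbb N}$, the balls indexed by the initial segments of $a$ have a common point $(x_a,p_a)$.

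Let $S\subseteq\operatorname{epi}h$ be weak* closed. For each $s$, only finitely many balls $N_{(s,j)}$ contain a pair $(x,p)$ with $(p,h(p))\in S$, since otherwise the limit above would belong to $S$. So the sequences $a$ with $(p_a,h(p_a))\in S$ have only finitely many initial segments of each length. They are therefore bounded pointwise by a single $b_S\in\mathbb N^{\mathbb N}$.

Restrict the multipliers to a fixed finite support and a fixed integer bound. As in Lemma 2, this expresses $K$ as a union of fewer than $\mathfrak d$ weak* closed sets $S$. By hypothesis $(p_a,h(p_a))\in K$ for every $a$. So the corresponding sequences $b_S$ are cofinal in $\mathbb N^{\mathbb N}$, a contradiction.

For the counterexample, let $T$ be a cofinal set of $\mathfrak d$ strictly increasing sequences. For $b\in T$ define $w^b\in c_0$ by $w^b_j=1/\min\{k:j<b_k\}$. Every non-negative $u\in c_0$ is dominated by a multiple of some $w^b$. Indeed, assuming $u\le1$, it suffices to take $b$ such that $u_j\le1/(k+1)$ whenever $j\ge b_k$.

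Let $f=0$, let $U$ be the unit ball of $\ell_1$, and let $g_b(x)=\sum_jw_j^b|x_j|$. Then $\mathcal A=\{0\}$ and
$$L_\lambda^*(p)=\sup_j\Big(|p_j|-\sum_b\lambda_bw^b_j\Big)^+\ge\limsup_j|p_j| .$$
Equality holds as soon as $\sum_b\lambda_bw^b$ dominates the null sequence $\big((|p_j|-\limsup_i|p_i|)^+\big)_j$. So both problems are solvable for every $p\in\ell_\infty$, and the gap is $\limsup_j|p_j|$. ∎

## 6 Conclusions

We have considered convex problems with closed data on a Banach space, with a metrizable constraint space and with all perturbed duals feasible. For them, stable total Lagrange duality is purely a matter of existence of solutions: it holds exactly when the dual is solvable whenever the primal is. The reason is that a duality gap causes a failure of weak* semicontinuity along solvable problems arbitrarily close to the given one, however few solvable problems there are. Under analogous feasibility or boundedness hypotheses, the same principle characterizes the subdifferential sum formula, gives a minimax theorem, and shows that increasing convex relaxations converging at a common rate have the correct limit. Completeness, the restriction on the constraint space and dual feasibility on an open set are each needed.
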